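\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\algsetup{linenodelimiter=.}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Proof for Randomized Constant-Round 2-Ruling Sets on a Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that a 2-ruling set of any $n$-vertex graph can be
computed on a congested clique in $O(1)$ rounds with high probability. This implies the
$O(\log\log\log n)$-round theorem of Hegeman, Pemmaraju, and Sardeshmukh and matches the later
bound of Cambus, Kuhn, Pai, and Uitto. Following Cambus et al., we sample each vertex $v$ with
probability $1/\sqrt{\deg(v)}$. We then choose an independent set greedily from the sample, highest
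degree first. A single injection shows that the vertices more than two hops from this set induce at
most $n$ edges in expectation. The rest of the proof needs only Markov's inequality, independent
repetition, and a union bound.
\end{abstract}

\section{Introduction}

In the $\mathcal{CONGEST}$ model \cite{Peleg}, the $n$ nodes of a network communicate in
synchronous rounds over links that carry $O(\log n)$ bits per round. The \textit{congested clique}
is the case in which every two nodes share a link. The input to a graph problem is then a graph
$G=(V,E)$ on these nodes, and each node starts out knowing its own edges. One node can collect
$O(n)$ edges in constant time, but $G$ may have far more. Fast algorithms therefore look for a few
sparse subgraphs from which a solution can be assembled.

We consider the problem of finding a \textit{2-ruling set}, that is, an independent set that comes
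within two hops of every vertex. This relaxes the maximal independent set (MIS) problem. Berns et
al.~\cite{BHP} solved it in expected $O(\log\log n)$ rounds and used it to approximate
\textit{metric facility location} (MFL). The main theorem of Hegeman et al.~\cite{HPS} gives
$O(\log\log\log n)$ rounds with high probability (\textit{w.h.p.}). Its proof computes a degree
decomposition by growing balls, samples from each degree class, thins the sample by a partial run of
the random greedy algorithm \cite{GGKMR}, and ends with Ghaffari's MIS algorithm for graphs of low
degree \cite{Ghaffari}. Communication relies on Lenzen's routing protocol \cite{Lenzen}.

Cambus et al.~\cite{CKPU} brought the running time down to $O(1)$ rounds w.h.p., and theirs is the
work closest to ours. After reducing the maximum degree, they sample each vertex $v$ with probability
$1/\sqrt{\deg(v)}$. The sample is easily seen to be sparse, and the difficulty lies in bounding
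what it leaves uncovered. For this they separate good vertices from bad ones, group the bad ones by
degree, analyze a step of Luby's algorithm, set exceptional vertices aside, and run the procedure a
second time on what remains. The simplest earlier analysis that we know is due to Giliberti and
Parsaeian \cite{GP}, who used it to derandomize the algorithm in the linear-memory model of massively
parallel computation. It retains the good and bad vertices, the degree classes, the Luby step, several
tail bounds, and the iteration.

\subsection{Main Results}

Our contribution is a simpler proof. The running times below were known before.

\begin{itemize}
\item We show that one sample suffices. If the sample of Cambus et al.\ is processed greedily in
order of non-increasing degree, then the uncovered vertices induce at most $n$ edges in expectation
(Lemma~\ref{lem:rest}). This is the new step, and it replaces all of the case analysis described
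above.

\item We deduce that a 2-ruling set of any graph can be computed in $O(1)$ rounds w.h.p.\
(Theorem~\ref{thm:main}), which contains the 2-ruling set theorem of \cite{HPS}. The proof uses no
Chernoff-type bound, no distributed MIS algorithm, and no routing theorem.

\item As consequences, we recover two more results in $O(1)$ rounds w.h.p.: an MIS of a
growth-bounded graph and, through the reduction of \cite{BHP}, a constant-factor approximation to
MFL. The minimum spanning tree result of \cite{HPS} is a separate matter and is not treated here.
\end{itemize}

Several ingredients are borrowed. The sampling probabilities and Lemma~\ref{lem:sample} are from
\cite{CKPU}, as is the idea of counting uncovered vertices through their neighbors. Comparing a
sample with the sample obtained by adding an element that it fails to handle is the idea behind the
sampling lemma of G\"artner and Welzl \cite{GW}. Our gathering step is the load-balancing scheme of
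\cite{BHP} with a random shift, in the spirit of routing through random relays \cite{VB}. To run
many trials at once we use separate leaders and pack one bit per trial into a message, as is done for
parallel MIS computations in \cite{HPS}.

\subsection{Technical Preliminaries}

\paragraph{Congested Clique Model.}
Nodes have distinct $O(\log n)$-bit IDs, private randomness, and unlimited local computation. In one
round, each node may send a separate $O(\log n)$-bit message to every node. To \textit{broadcast} is
to send the same message to all nodes. A bound holds w.h.p.\ if it holds with probability at least
$1-n^{-c}$, where $c\ge 1$ is any constant fixed in advance. Hidden constants may depend on $c$.

\paragraph{$t$-ruling set problem.}
An independent set of $G$ is \textit{$t$-ruling} if every vertex is joined to it by a path of at most
$t$ edges of $G$. As in \cite{HPS}, every node must know the whole set when the algorithm ends.

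\paragraph{General Notation.}
We write $N(v)$ for the set of neighbors of $v$ and $\deg(v)=|N(v)|$. Neighbors, degrees, and hops
refer to $G$ unless another graph is named. For $U\subseteq V$, $e(U)$ is the number of edges in the
induced subgraph $G[U]$. Logarithms are to base 2.

In an initial round all nodes broadcast their IDs and degrees. They then rename themselves
$0,1,\ldots,n-1$ in order of non-increasing degree, breaking ties by ID. Thus
\[ x<y \quad\Longrightarrow\quad \deg(x)\ge\deg(y). \]
An edge $\{x,y\}$ with $x<y$ is \textit{owned} by $y$. Let $a_v(U)$ be the number of edges of $G[U]$
owned by $v$, so that $e(U)=\sum_v a_v(U)$.

\section{2-Ruling Sets in \texorpdfstring{$O(1)$}{O(1)} Rounds}

For $A\subseteq V$, let $I(A)$ be the \textit{greedy MIS} of $G[A]$: scan $A$ in increasing order and
keep each vertex that has no neighbor among those already kept. Let $R(A)$ be the set of vertices of
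$G$ that are not within two hops of $I(A)$. Algorithm~\ref{algo:ruling} computes one MIS on a random
set $S$ and another on $R(S)$. We first show that both sets induce at most $n$ edges in expectation,
and then show how to hand the two computations to a single node.

\begin{algorithm}[H]
\caption{\textsc{RulingSet}\label{algo:ruling}}
\begin{algorithmic}[1]
\STATE Each $v$ joins $S$ independently with probability $p_v=1/\sqrt{\deg(v)}$
       (with $p_v=1$ if $v$ is isolated)
\STATE Compute $I(S)$ and $R(S)$
\STATE Compute any MIS $J$ of $G[R(S)]$
\RETURN $I(S)\cup J$
\end{algorithmic}
\end{algorithm}

\noindent
The output is a 2-ruling set for every choice of $S$. Indeed, no edge joins $I(S)$ to $R(S)$, so the
output is independent. Vertices outside $R(S)$ are within two hops of $I(S)$, and vertices in $R(S)$
are within one hop of $J$.

\subsection{Sampling Step}

For every edge $\{x,y\}$ with $x<y$, the ordering of the vertices gives
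\begin{equation}\label{eq:sandwich}
\frac{1}{\deg(x)}\;\le\;p_x\,p_y\;\le\;\frac{1}{\deg(y)}.
\end{equation}
The upper bound makes $G[S]$ sparse, and the lower bound will make $G[R(S)]$ sparse.

\begin{lemma}\label{lem:sample}
$\E[a_v(S)]\le 1$ for every vertex $v$. Hence $\E[e(S)]\le n$.
\end{lemma}
\begin{proof}
Vertex $v$ owns at most $\deg(v)$ edges. By (\ref{eq:sandwich}), each lies in $G[S]$ with probability
at most $1/\deg(v)$. \qed
\end{proof}

\subsection{Greedy Step}

Suppose that an edge is left uncovered and we add both of its endpoints to the sample. The next
proof shows that this change can be undone by anyone who is told one neighbor of the higher-degree
endpoint.

\begin{lemma}\label{lem:rest}
$\E[e(R(S))]\le n$.
\end{lemma}
\begin{proof}
Let $T$ be the set of tuples $(A,x,y,u)$ such that $A\subseteq V$, $\{x,y\}$ is an edge of $G[R(A)]$
with $x<y$, and $u\in N(x)$ (possibly $u=y$). For such a tuple, put $A'=A\cup\{x,y\}$. We claim that
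the map $(A,x,y,u)\mapsto(A',u)$ is injective on $T$.

Every vertex of $A$ is within one hop of $I(A)$, so $x$ and $y$ neither belong to $A$ nor have a
neighbor in $A$. Hence the edge $\{x,y\}$ is a connected component of $G[A']$. The greedy scan of $A'$
therefore keeps $x$, rejects $y$, and treats $A$ as before, which gives $I(A')=I(A)\cup\{x\}$.
Moreover, $u$ has no neighbor in $I(A)$, since otherwise $x$ would be within two hops of $I(A)$. It
follows that
\[ N(u)\cap I(A')=\{x\} \qquad\text{and}\qquad N(x)\cap A'=\{y\}. \]
So $(A',u)$ determines $x$, then $y$, and then $A=A'\setminus\{x,y\}$. This proves the claim.

Write $\mu(A)=\Pr(S=A)$. For a tuple in $T$ we have $x,y\notin A$, so independence and
(\ref{eq:sandwich}) give
\[ \frac{\mu(A)}{\deg(x)}\;\le\;p_xp_y\,\mu(A)\;=\;(1-p_x)(1-p_y)\,\mu(A')\;\le\;\mu(A'). \]
For a fixed $A$, each edge $\{x,y\}$ of $G[R(A)]$ with $x<y$ occurs in exactly $\deg(x)$ tuples.
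Therefore
\[ \E[e(R(S))]\;=\sum_{(A,x,y,u)\in T}\frac{\mu(A)}{\deg(x)}
   \;\le\sum_{(A,x,y,u)\in T}\mu(A')
   \;\le\;\sum_{u\in V}\,\sum_{B\subseteq V}\mu(B)\;=\;n, \]
where the second inequality is the injectivity. \qed
\end{proof}

\subsection{Gathering Step}

Algorithm~\ref{algo:gather} moves a sparse induced subgraph to a leader $\ell$. It numbers the edges
consecutively and deals them out to relay nodes. The random starting number $s$ will matter only when
several copies run together.

\begin{algorithm}[H]
\caption{\textsc{Gather}$(U,\ell)$, for a set $U\subseteq V$ known to all nodes\label{algo:gather}}
\begin{algorithmic}[1]
\STATE Each $v$ sends $a_v(U)$ to $\ell$
\STATE If $e(U)>4n$, then $\ell$ broadcasts ``fail'' and the procedure stops. Otherwise $\ell$ picks
       $s\in\{0,\ldots,n-1\}$ uniformly at random and sends $s_v=s+\sum_{w<v}a_w(U)$ to each $v$
\STATE (\textit{Scatter.}) For $0\le i<a_v(U)$, node $v$ sends its $i$th owned edge of $G[U]$ to node
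       $(s_v+i)\bmod n$
\STATE Each node forwards to $\ell$ the edges that it received
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gather}
\textsc{Gather} takes at most 7 rounds, and it delivers $G[U]$ to $\ell$ if $e(U)\le 4n$. For any
nodes $v$ and $w$, the probability that $v$ sends an edge to $w$ in Line~3 is at most $a_v(U)/n$.
\end{lemma}
\begin{proof}
Lines 1 and 2 take one round each, and nothing more happens if $e(U)>4n$. Otherwise each node uses
fewer than $n$ consecutive numbers $s_v+i$, so its relays are distinct and Line~3 takes one round.
Over all nodes, these numbers are $s,s+1,\ldots,s+e(U)-1$, each used once. Hence no relay receives more
than four edges, and four rounds suffice for Line~4. Finally, each of the $a_v(U)$ relays of $v$ is
uniformly distributed. \qed
\end{proof}

A \textit{trial} carries out the first two lines of Algorithm~\ref{algo:ruling} and checks that the
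remaining graph is small enough to gather.

\begin{algorithm}[H]
\caption{\textsc{Trial}$(\ell)$\label{algo:trial}}
\begin{algorithmic}[1]
\STATE Draw $S$ as in Algorithm~\ref{algo:ruling}; each node broadcasts one bit saying whether it is
       in $S$
\STATE Run \textsc{Gather}$(S,\ell)$; if it fails, then the trial fails
\STATE $\ell$ computes $I(S)$ and tells each node whether it is a member
\STATE For $h=0,1,2$ in turn, each node broadcasts one bit saying whether it is within $h$ hops of
       $I(S)$
\STATE Each $v$ sends $a_v(R(S))$ to $\ell$, which broadcasts ``success'' if $e(R(S))\le 4n$ and
       ``fail'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trial}
A trial takes $O(1)$ rounds and succeeds with probability at least $1/2$. After a successful trial,
all nodes can learn a 2-ruling set of $G$ in $O(1)$ further rounds.
\end{lemma}
\begin{proof}
The running time follows from Lemma~\ref{lem:gather}. A trial fails only if $e(S)+e(R(S))>4n$. By
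Lemmas \ref{lem:sample} and \ref{lem:rest} and Markov's inequality, this has probability at most
$1/2$. After a success, all nodes know $I(S)$ and $R(S)$ from Line~4, and
\textsc{Gather}$(R(S),\ell)$ delivers $G[R(S)]$ to $\ell$. The leader computes $J$ and tells each node
whether it is a member, and each node broadcasts this bit. \qed
\end{proof}

\subsection{Putting it all together}

Repeating trials one after another already takes expected $O(1)$ rounds. For the high-probability
bound we run $O(\log n)$ of them at once.

\begin{theorem}\label{thm:main}
For every constant $c\ge1$, there is a randomized congested clique algorithm that computes a 2-ruling
set of any $n$-vertex graph and makes it known to all nodes. The output is always correct. The number
of rounds is $O(1)$ with probability at least $1-n^{-c}$, and also in expectation.
\end{theorem}
\begin{proof}
Take $c$ to be an integer, and put $k=\lceil(c+1)\log n\rceil$ and $t=c+4$. We may assume that
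$n\ge2$ and $k^t\le n$, since otherwise $n$ is bounded by a constant and the nodes can broadcast the
whole graph. Run $k$ independent trials in lockstep, with leaders $0,\ldots,k-1$. Each round of a trial
is of one of three kinds.
\begin{itemize}
\item[(i)] \textit{Every node broadcasts one bit.} The $k$ bits from all trials fit in one
$O(\log n)$-bit message.

\item[(ii)] \textit{All messages go to the leader, or all come from the leader.} The leaders are
distinct, so no two trials use the same link in the same direction.

\item[(iii)] \textit{The scatter round.} Fix nodes $v$ and $w$. By Lemmas \ref{lem:gather} and
\ref{lem:sample}, a given trial sends an edge from $v$ to $w$ with probability at most
$\E[a_v(S)]/n\le 1/n$, and it never sends more than one. Say that an \textit{overflow} occurs if some
pair $(v,w)$ is used by $t$ or more trials. As the trials are independent,
\[ \Pr(\text{overflow})\;\le\;n^2\binom{k}{t}n^{-t}\;\le\;n^{3-t}\;=\;n^{-c-1}. \]
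An overflow is known to the sender $v$, which announces it in one extra round. If there is none, then
$t$ rounds suffice to send all edges, each tagged with the index of its trial.
\end{itemize}
By Lemma~\ref{lem:trial}, the probability that none of the $k$ samples would give a successful trial
is at most $2^{-k}\le n^{-c-1}$. So with probability at least $1-2n^{-c-1}\ge 1-n^{-c}$ there is no
overflow and some trial succeeds. In that case the nodes take the successful trial of smallest index
and finish as in Lemma~\ref{lem:trial}. Otherwise they all know that the attempt has failed, and they
start again. Each attempt takes $O(1)$ rounds, and the expected number of attempts is at most 2. \qed
\end{proof}

\section{MIS in Growth-Bounded Graphs}

Let $\alpha$ be the largest size of an independent set that lies within two hops of a single vertex.
Growth-bounded graphs have $\alpha=O(1)$ by definition. The case treated in \cite{HPS} is the graph
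joining points at distance at most $r$ in a metric of constant doubling dimension $\rho$, meaning that
every ball is covered by $2^\rho$ balls of half its radius. There $\alpha\le4^\rho$, because a ball of
radius $2r$ is covered by $4^\rho$ balls of radius $r/2$, each of which is a clique. Constant-round
algorithms for wider classes of graphs appear in \cite{CEFH}.

\begin{corollary}
An MIS can be computed on a congested clique in $O(\alpha)$ rounds w.h.p.
\end{corollary}
\begin{proof}
Start with $W=V$. While $W\ne\emptyset$, compute a 2-ruling set of $G[W]$, add it to the output, and
delete it and its neighbors from $W$. (To apply Theorem~\ref{thm:main}, treat the nodes outside $W$ as
isolated and discard them from the answer.) The final output is an MIS. A vertex $v$ that survives
$\alpha$ iterations is within two hops of a new output vertex in each of them. These $\alpha$ vertices
and $v$ form an independent set of size $\alpha+1$, a contradiction. So there are at most
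$\alpha\le n$ iterations, and a union bound completes the proof. \qed
\end{proof}

\section{Constant-Approximation to MFL}

In MFL the nodes form a metric space $(V,d)$, and each node $v$ knows its opening cost $f_v$ and its
distances to all other nodes. We seek a nonempty $F\subseteq V$ that minimizes
$\sum_{v\in F}f_v+\sum_{u\in V}\min_{v\in F}d(u,v)$. As in \cite{BHP}, each input number is assumed to
fit in $O(\log n)$ bits. Berns et al.~\cite[Algorithm~1 and Theorem~1]{BHP} obtain an
$O(t)$-approximation from one $t$-ruling set computation on a spanning subgraph of the clique,
together with $O(1)$ deterministic rounds. Taking $t=2$ and applying Theorem~\ref{thm:main} gives the
following.

\begin{corollary}
For any metric and opening costs given by $O(\log n)$-bit numbers, a constant-factor approximation to
MFL can be computed on a congested clique in $O(1)$ rounds w.h.p.
\end{corollary}

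\section{Conclusion}

A 2-ruling set can be assembled from two MIS computations, each on at most $n$ edges in expectation,
and the two bounds come from the two sides of inequality (\ref{eq:sandwich}). The proof of
Lemma~\ref{lem:rest} uses the full independence of the sample, so it does not recover the
deterministic result of \cite{GP}. It would be interesting to find an equally short proof of that
result.

\begin{thebibliography}{99}

\bibitem{BHP}
A.~Berns, J.~Hegeman, and S.~V.~Pemmaraju.
Super-fast distributed algorithms for metric facility location.
In \textit{ICALP}, pages 428--439, 2012. Numbering follows the full version, arXiv:1308.2473.

\bibitem{CKPU}
M.~Cambus, F.~Kuhn, S.~Pai, and J.~Uitto.
Time and space optimal massively parallel algorithm for the 2-ruling set problem.
In \textit{DISC}, LIPIcs 281, pages 11:1--11:12, 2023. arXiv:2306.00432.

\bibitem{CEFH}
K.~Censor-Hillel, T.~Even, M.~Flin, and M.~M.~Halld\'orsson.
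When MIS and maximal matching are easy in the congested clique.
arXiv:2502.21031, 2025.

\bibitem{GW}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: Analysis and applications in geometric optimization.
\textit{Discrete \& Computational Geometry}, 25(4):569--590, 2001.

\bibitem{Ghaffari}
M.~Ghaffari.
Distributed MIS via all-to-all communication.
In \textit{PODC}, 2017.

\bibitem{GGKMR}
M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld.
Improved massively parallel computation algorithms for MIS, matching, and vertex cover.
In \textit{PODC}, 2018.

\bibitem{GP}
J.~Giliberti and Z.~Parsaeian.
Massively parallel ruling set made deterministic.
In \textit{DISC}, LIPIcs 319, article 29, 2024. arXiv:2406.12727.

\bibitem{HPS}
J.~W.~Hegeman, S.~V.~Pemmaraju, and V.~B.~Sardeshmukh.
Near-constant-time distributed algorithms on a congested clique.
In \textit{DISC}, 2014. We refer to the revised version of arXiv:1408.2071.

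\bibitem{Lenzen}
C.~Lenzen.
Optimal deterministic routing and sorting on the congested clique.
In \textit{PODC}, 2013.

\bibitem{Peleg}
D.~Peleg.
\textit{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem{VB}
L.~G.~Valiant and G.~J.~Brebner.
Universal schemes for parallel communication.
In \textit{STOC}, 1981.

\end{thebibliography}

\end{document}
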